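# Optimal Encodings for Diminution: On Making Auxiliary Atoms Harmless in ASP Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *diminution* shrinks the grounding of an answer set program by instantiating its variables over a subset of the constants. Whether a diminution is admissible or safe depends on the encoding, because auxiliary atoms can break the required inclusions between answer sets. We ask whether a problem has a best encoding for diminution. For function-free encodings whose constants all come from input facts, it does. A linear-time, instance-independent rewriting preserves the outputs and makes a diminution admissible (safe) whenever any encoding with those outputs does. The cost is redundant answer sets. On instances with $n$ constants, a factor $n$ suffices for admissibility, and $\Omega(n)$ is necessary even for some stratified programs. For a family of threshold problems, this linear cost arises exactly when the threshold has no primitive recursive bound. For safety, a factor $n^{2n}$ suffices, and $2^{\Omega(n\log\log n)}$ is necessary for a disjunctive program with at most two answer sets.

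## 1 Introduction

Answer Set Programming (ASP) systems usually instantiate a program before solving it, and this step can dominate the running time. Yang, Zhu, Wu and Ji (2025) propose instantiating over a subset of the constants, called a *diminution*. It is *admissible* if each answer set of the reduced program lies inside an answer set of the full one. It is *safe* if, in addition, each full answer set contains a reduced one.

These inclusions involve all atoms, including those the user never sees. Consider the usual way of obtaining a successor relation from an order:

```
gap(X,Y)  :- less(X,Z), less(Z,Y).
succ(X,Y) :- less(X,Y), not gap(X,Y).
goal      :- succ(X,Y).
```

On the order $1<2<3$, grounding over $\{1,3\}$ gives the correct output `goal`. It also gives `succ(1,3)`, so this diminution is not admissible. The program is easy to repair, but in general a rewriting that repairs one diminution might spoil another. We therefore ask:

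> Is there a single encoding that has, on every instance, all the admissible and safe diminutions of all equivalent encodings? What does it cost?

For function-free encodings that receive their constants from input facts, we prove the following, where $n$ is the number of constants.

1. Such an *optimal* encoding always exists. It is computable in linear time and is normal if the original is. It multiplies the number of answer sets by at most $n^{2n}$, or by exactly $n$ if only admissibility matters (Theorem 3).
2. The factor $n$ is optimal up to a constant, already for a stratified program. This follows from a dichotomy for threshold problems whose dividing line is primitive recursive growth (Theorem 4).
3. Safety can cost much more. For one disjunctive program, the number of answer sets must rise from two to $2^{\Omega(n\log\log n)}$ (Theorem 5).

After related work and preliminaries, Section 4 constructs optimal encodings and Section 5 proves the lower bounds. Two supporting proofs are in the appendix.

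## 2 Related Works

Yang et al. (2025) show that all diminutions of a positive program are safe. They also observe that programs with the same full grounding can have different admissible diminutions. Their revised version proves that checking a candidate domain of a normal program is $\Pi_2^P$-complete in the size of the grounding. Their conditions and algorithms concern a given program, whereas we range over all equivalent programs. Our lower bounds also show that rewritings which preserve answer sets one-to-one, such as conservative extensions (Harrison and Lierler 2016), cannot achieve optimality in general.

For a stratified encoding, admissibility of all diminutions means that every predicate is preserved under extensions of the input structure. Monotone queries need not have programs in the corresponding syntactic fragments of Datalog (Afrati, Cosmadakis and Yannakakis 1995; Dawar and Kreutzer 2008; Rudolph and Thomazo 2016; Ketsman and Koch 2020). Our threshold problems follow the pumping arguments of the first three papers. Our gap vectors resemble the distance types that Grohe and Schwandtner (2009) use for Datalog on linear orders. Our lower bound, however, allows unrestricted negation and disjunction, and sublinearly many answer sets.

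We borrow four further ideas. Saturation is due to Eiter and Gottlob (1995). Gaining monotonicity by treating one input size at a time recalls the slice functions of Berkowitz (1982). A successor path that breaks whenever an element is deleted underlies Tait's counterexample to the finite Łoś–Tarski theorem (see Dawar and Sankaran 2021). Lemma 4 adapts Bochert's argument on permutation groups (Dixon and Mortimer 1996, §3.3).

## 3 Preliminaries

### 3.1 Basic Definitions

We use function-free disjunctive programs with the built-in $\neq$. An answer set $I$ is a minimal model of the Gelfond–Lifschitz reduct with respect to $I$. It is then also a minimal classical model of the program. A program is *normal* if every head has at most one atom. It is *stratified* if it is normal and has neither constraints nor recursion through negation, in which case it has exactly one answer set.

We use the splitting theorem (Lifschitz and Turner 1994). Suppose no atom of a ground program $G_1$ occurs in a head of $G_2$. Then the answer sets of $G_1\cup G_2$ are obtained by choosing an answer set of $G_1$, simplifying $G_2$ accordingly, and adding an answer set of the result.

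An *encoding* $P$ is a constant-free program whose predicates are divided into *input*, *output* and *auxiliary* ones. Input predicates do not occur in heads, and the other predicates are called *derived*. An *instance* $B$ is a finite set of input facts that has at least one constant and contains `dom(c)` for each of its constants `c`. Every variable `X` in a displayed rule is tacitly guarded by `dom(X)`.

We write:

- $AS(P,B)$ for the answer sets of $P\cup B$, with the input facts removed;
- $out(I)$ for the output atoms of $I$;
- $Sol(P,B)=\{out(I)\mid I\in AS(P,B)\}$ for the *solutions*;
- $\#_P(n)$ for the maximum of $|AS(P,B)|$ over instances with at most $n$ constants.

Two encodings with the same input and output predicates are *equivalent* if they have the same solutions on every instance.

A *diminution* of $B$ is a nonempty set $D$ of its constants. Let $B[D]$ consist of the facts of $B$ whose constants all lie in $D$. Grounding $P\cup B$ over $D$ gives exactly the answer sets $B\cup J$ with $J\in AS(P,B[D])$. The definitions of Yang et al. therefore read as follows.

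- $D$ is *admissible* if each $J\in AS(P,B[D])$ is contained in some $I\in AS(P,B)$.
- $D$ is *safe* if it is admissible and each $I\in AS(P,B)$ contains some $J\in AS(P,B[D])$.

### 3.2 Bad Sequences and Ordered Structures

A sequence $v_1,\dots,v_q$ in $\mathbb N^d$ is *bad* if there are no $i<j$ with $v_i\le v_j$ componentwise.

**Theorem 1** (Figueira et al. 2011, Proposition 5.2, with exponential control). *For fixed $d$ and $c$, there is a primitive recursive function $\lambda$ such that, for all $M$, every bad sequence in $\mathbb N^d$ whose $i$-th vector has entries at most $c^i+M$ has length at most $\lambda(M)$.*

**Theorem 2** (Papadimitriou 1985; Abiteboul, Hull and Vianu 1995, §17.4). *On finite structures equipped with successor, minimum and maximum, every polynomial-time query is defined by a Datalog program that negates only input predicates.*

## 4 Definitions and Properties of Optimal Encodings

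### 4.1 Definitions of Optimal Encodings

We first isolate the part of admissibility and safety that no rewriting can change.

**Definition 1 (Solution-Admissible and Solution-Safe Diminution).** A diminution is *solution-admissible* (*solution-safe*) if it satisfies the definition of admissible (safe) with $Sol$ in place of $AS$.

**Definition 2 (Optimal Encoding).** An encoding is *admissibility-optimal* if, on every instance, every solution-admissible diminution is admissible. It is *optimal* if, in addition, every solution-safe diminution is safe.

**Proposition 1.** *Let $P$ be optimal. If a diminution is admissible (safe) under some encoding equivalent to $P$, then it is admissible (safe) under $P$. For admissibility, it suffices that $P$ is admissibility-optimal.*

*Proof.* Since $J\subseteq I$ implies $out(J)\subseteq out(I)$, the diminution is solution-admissible (solution-safe). These properties are the same for equivalent encodings. ∎

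Our rewriting keeps many tagged copies of the original program. One copy runs, some are saturated, and the rest are empty. A fixed program decides which is which.

**Definition 3 (Frame).** A *frame* is a normal encoding $F$ whose only input predicate is `dom` and which has predicates `on` and `dead` of the same arity. Tuples of this arity are *tags*. Let $F(D)$ be the set of answer sets of $F$ over a nonempty domain $D$. We require that $F(D)\ne\emptyset$ and that each $K\in F(D)$ has exactly one *live* tag, meaning one that is on and not dead.

Write $J\prec K$ if $J\subseteq K$ and the live tag of $J$ is dead in $K$. The frame is

- *upward* if, for all $D$ and $p\notin D$, each $J\in F(D)$ has some $K\in F(D\cup\{p\})$ with $J\prec K$;
- *downward* if, for all $D$ and $p\notin D$, each $K\in F(D\cup\{p\})$ has some $J\in F(D)$ with $J\prec K$.

Since $\prec$ is transitive, both properties extend to arbitrary nonempty domains $D\subsetneq E$.

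**Definition 4 (Framed Encoding).** Let $F$ be a frame and $P$ an encoding that share only `dom`. Let $\bar T$ be a tag of fresh variables. For each derived predicate $p$ of $P$, take a fresh predicate $p'$. The encoding $F\otimes P$ has the input and output predicates of $P$. It consists of $F$ and the following rules:

1. each rule of $P$, with every derived atom $p(\bar X)$ replaced by $p'(\bar T,\bar X)$ and with $on(\bar T),\ not\ dead(\bar T)$ added to the body;
2. $p'(\bar T,\bar X)\leftarrow dead(\bar T)$, for each derived predicate $p$ of $P$;
3. $p(\bar X)\leftarrow p'(\bar T,\bar X),\ not\ dead(\bar T)$, for each output predicate $p$.

### 4.2 Properties of Optimal Encodings

**Lemma 1.** *$F\otimes P$ is equivalent to $P$. On an instance $B$ with constant set $E$, it has $|F(E)|\cdot|AS(P,B)|$ answer sets. It is admissibility-optimal if $F$ is upward, and optimal if $F$ is also downward.*

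*Proof.* Split off $B\cup F$ and fix $K\in F(E)$. After simplification, rules of types 1 and 2 with different tags share no atoms. For a dead tag, all tagged atoms become facts. For the live tag, we obtain a renamed copy of $P$ on $B$. For any other tag, no rule remains. Rules of type 3 then copy the output of the live tag.

The answer sets thus correspond bijectively to pairs $[K,I]$ with $K\in F(E)$ and $I\in AS(P,B)$, and $[K,I]$ has output $out(I)$. This proves equivalence and the count.

Now let $[J,I]$ be an answer set on $B[D]$ and $[K,I']$ an answer set on $B$. Then

$$J\prec K\ \text{ and }\ out(I)\subseteq out(I')\quad\Longrightarrow\quad [J,I]\subseteq[K,I']. \tag{1}$$

Indeed, every primed atom of $[J,I]$ has a tag that is live or dead in $J$. That tag is dead in $K$, so the atom belongs to $[K,I']$.

The diminution $D=E$ is trivially safe, so let $D\subsetneq E$ be solution-admissible. Given $[J,I]$, solution-admissibility supplies $I'$ and the upward property supplies $K$ as required in (1). If $D$ is solution-safe and $[K,I']$ is given, solution-safety supplies $I$ and the downward property supplies $J$. ∎

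**Lemma 2.** *The following program is an upward frame with exactly $n$ answer sets over $n$ constants.*

```
on(X).
dead(X) :- X != Y, not dead(Y).
```

*Proof.* If all constants are dead, the reduct derives no `dead` atom. If two are not dead, it derives all `dead` atoms. The answer sets are therefore the $n$ interpretations in which all constants are on and exactly one is not dead. When a constant $p$ is added, choose $p$ as the live tag. ∎

This frame is not downward, because deleting a dead constant leaves the same tag live. We need every deletion to release a previously dead tag. A cycle has this property: deleting a vertex creates a shortcut that was not an arc before. It remains to make that shortcut the live tag using only atoms present in the larger answer set.

**Lemma 3.** *The following program is an upward and downward frame with at most $n^{2n}$ answer sets over $n$ constants.*

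```
lt(X,Y) :- X != Y, not lt(Y,X).
:- lt(X,Y), lt(Y,Z), lt(Z,X).
dead(X,Y) :- lt(X,Z), lt(Z,Y).
dead(X,Y) :- lt(X,Z), not lt(X,Y).
dead(X,Y) :- lt(Z,Y), not lt(X,Y).

reach(X,Y,Y).
reach(X,Y,V) :- reach(X,Y,U), not cut(X,Y,U,V).
cut(X,Y,U,V) :- reach(X,Y,U), not reach(X,Y,V).
cut(X,Y,U,V) :- dead(U,V).
reach(X,Y,V) :- dead(X,Y).
cut(X,Y,U,V) :- dead(X,Y).
on(X,Y)      :- reach(X,Y,X).

ok :- on(X,Y), not dead(X,Y).
:- not ok.
:- on(X,Y), not dead(X,Y), on(U,V), not dead(U,V), X != U.
```

*Proof.* **The answer sets.** We split the program into its three blocks. The first chooses a linear order $<$. The pairs that are not dead are the consecutive pairs and $(\max,\min)$. We call them *arcs*. They form a directed cycle, which is a loop when $n=1$. An arc $(x,y)$ has *tail* $x$ and *head* $y$.

The second block treats each tag $s=(x,y)$ separately. If $s$ is dead, all its `reach`, `cut` and `on` atoms hold. Suppose $s$ is an arc, and let $R_s=\{v\mid reach(s,v)\}$. In an answer set, $cut(s,u,v)$ holds exactly when $(u,v)$ is dead, or $u\in R_s$ and $v\notin R_s$. The reduct then derives `reach` along the cycle from $y$ until it meets an arc leaving $R_s$. So the possible sets $R_s$ are exactly the cyclic intervals from $y$ to some constant $u$.

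Let $\varphi(s)$ be the arc with tail $u$. If $\varphi(s)=s$, then $R_s$ is the whole domain, $s$ is on, and no arc is cut for $s$. Otherwise $s$ is not on, and $\varphi(s)$ is the only arc cut for $s$.

The third block says that $\varphi$ has exactly one fixed point. Hence the answer sets correspond to pairs $(<,\varphi)$, where $\varphi$ maps arcs to arcs and its unique fixed point is the live tag. There are $n!\cdot n(n-1)^{n-1}\le n^{2n}$ such pairs, with $0^0=1$.

**An inclusion criterion.** Let $E=D\cup\{p\}$ be linearly ordered, and give $D$ the induced order. Let $a$ and $b$ be the cyclic predecessor and successor of $p$, and put $t=(a,b)$. The arcs of $D$ are $t$ and the *common arcs*, which are the arcs of $E$ avoiding $p$. The pair $t$ and all dead pairs of $D$ are dead in $E$.

Let $J\in F(D)$ and $K\in F(E)$ have these orders, with maps $\varphi$ and $\psi$. We claim that $J\prec K$ whenever

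$$\varphi(t)=t,\quad\text{and}\quad \varphi(s)\in\{t,\psi(s)\},\ \ R_s^J\subseteq R_s^K\ \text{ for every common arc } s. \tag{2}$$

The `lt`, `dead` and `ok` atoms of $J$ lie in $K$. So do all atoms whose tag is dead in $E$. A common arc $s$ is not on in $J$, and its `reach` atoms lie in $K$ by (2). A pair cut for $s$ in $J$ is either dead in $E$ or equal to $\psi(s)\neq s$, so it is also cut for $s$ in $K$. Finally, the live tag $t$ of $J$ is dead in $K$. This proves the claim.

**Upward.** Given $J$ with live tag $t=(a,b)$, insert $p$ immediately after $a$. Let $\psi$ send both new arcs to $(a,p)$. For a common arc $s$, put $\psi(s)=(a,p)$ if $\varphi(s)=t$, and $\psi(s)=\varphi(s)$ otherwise. Then $(a,p)$ is the only fixed point. The intervals $R_s^J$ and $R_s^K$ have the same endpoints, so (2) holds.

**Downward.** Given $K$, put $\varphi(t)=t$, and let $s$ be a common arc.

- If $a\in R_s^K$, put $\varphi(s)=t$. Then $R_s^J$ ends at $a$ and is contained in $R_s^K$.
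- If $a\notin R_s^K$, then $p\notin R_s^K$, because the interval does not start at $p$. So $\psi(s)$ is a common arc, and $\psi(s)\ne s$ because $R_s^K\ne E$. Put $\varphi(s)=\psi(s)$, which gives $R_s^J=R_s^K$.

Then $t$ is the only fixed point of $\varphi$, and (2) holds. ∎

**Theorem 3.** *From any encoding $P$, one can construct in linear time equivalent encodings $P^a$ and $P^s$, both normal if $P$ is, such that:*

1. *$P^a$ is admissibility-optimal, and $|AS(P^a,B)|=n\,|AS(P,B)|$ on every instance $B$ with $n$ constants;*
2. *$P^s$ is optimal, and $|AS(P^s,B)|\le n^{2n}\,|AS(P,B)|$ on every such instance.*

*Proof.* Apply Lemma 1 to the frames of Lemmas 2 and 3. ∎

**Corollary 1.** *An encoding has an equivalent one under which all diminutions of all instances are safe if and only if all its diminutions are solution-safe. The same holds for admissibility.*

## 5 The Cost of Optimal Encodings

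Theorem 3 introduces choices even when $P$ is stratified. We now show that this cannot be avoided in general. Both lower bounds apply to arbitrary disjunctive encodings, whether or not they use frames.

### 5.1 The Cost of Admissibility

A *ruler* of length $m\ge1$ consists of distinct constants $c_1,\dots,c_m$ with the facts $first(c_1)$, $last(c_m)$ and $next(c_i,c_{i+1})$ for $i<m$. A *chain* of length $\ell\ge1$ consists of distinct constants $d_1,\dots,d_\ell$ with the facts $item(d_i)$ and $less(d_i,d_j)$ for $i<j$. A *chain instance* is any $B[D]$, where $B$ is a disjoint union of one ruler and some chains.

**Definition 5 (Threshold Problem).** Let $f$ map positive integers to positive integers. An encoding *solves* $\mathrm{Chain}_f$ if it has exactly one solution on each chain instance. This solution is $\{goal\}$ if the instance has a complete ruler, of length $m$, and a chain of length at least $f(m)$. Otherwise it is $\emptyset$.

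Every diminution of a chain instance is solution-safe for such an encoding.

**Theorem 4.** *Suppose that $\ell\ge f(m)$ is decidable in time polynomial in $m+\ell$.*

1. *Some stratified encoding solves $\mathrm{Chain}_f$.*
2. *If $f$ is bounded by a primitive recursive function, then some stratified encoding solves $\mathrm{Chain}_f$ and makes all diminutions of chain instances safe.*
3. *Otherwise, every encoding $P$ that solves $\mathrm{Chain}_f$ and makes all diminutions of chain instances admissible has $\#_P(n)=\Omega(n)$.*

*Proof.* Parts 1 and 2 are proved in Appendix A.1. For part 3, let $k\ge2$ bound the arities in $P$, the number of variables in a rule, and the number of atoms in a positive body.

Fix $m$ with $f(m)\ge2$, and fix $r\ge kf(m)+5$. Let $B_\ell$, which we call *level* $\ell$, consist of a ruler of length $m$ and $r$ chains of length $\ell$. Write $(i,x)$ for the $x$-th element of chain $i$. Assume that

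$$|AS(P,B_\ell)|<r\qquad\text{for all }1\le\ell\le f(m). \tag{3}$$

We show that $f(m)\le g(m)$ for a primitive recursive function $g$ that depends only on $P$.

**Step 1: all these answer sets are symmetric.** The alternating group $\mathrm{Alt}(r)$ permutes the chains and so acts on $AS(P,B_\ell)$. It is simple and has more than $(r-1)!$ elements, so by (3) the action is trivial. An atom mentions at most $k\le r-2$ chains, and on those chains any permutation agrees with an even one. Thus every answer set is invariant under all permutations of the chains.

**Step 2: a coherent choice of answer sets.** A *stretch* from level $\ell$ to level $\ell'\ge\ell$ fixes the ruler and sends $(i,x)$ to $(i,\tau_i(x))$, where each $\tau_i$ is strictly increasing. It is an isomorphism from $B_\ell$ onto $B_{\ell'}[D]$, where $D$ is its image. We choose $I_\ell\in AS(P,B_\ell)$, for $\ell\le f(m)$, so that

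$$\tau(I_\ell)\subseteq I_{\ell'}\qquad\text{for every stretch }\tau\text{ from }\ell\text{ to }\ell'. \tag{4}$$

Every stretch factors into stretches between consecutive levels, so it suffices to treat those.

Choose $I_1$ arbitrarily. Given $I_\ell$, take a stretch $\sigma$ to level $\ell+1$ that uses each of the $\ell+1$ increasing maps on at least $k$ chains. Admissibility gives an answer set $I_{\ell+1}\supseteq\sigma(I_\ell)$. Now let $\tau$ be any stretch between these levels, and let $a\in I_\ell$. Choose a permutation $\pi$ of the chains with $\sigma_{\pi(i)}=\tau_i$ for each chain $i$ mentioned by $a$. By Step 1,
$$\tau(a)=\pi^{-1}\sigma\pi(a)\in I_{\ell+1}.$$

**Step 3: new atoms appear at a controlled rate.** For $\ell\ge2$, call an atom of $I_\ell$ *new* if it is not the image of an atom of $I_{\ell-1}$ under a stretch. Let $L_0=1$, and let $L_1<\dots<L_q$ be the levels with new atoms. Since `goal` is new at level $f(m)$, we have $L_q=f(m)$. We claim that

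$$L_{i+1}\le kL_i+k. \tag{5}$$

Put $L=L_i$ and $\ell=L_{i+1}$, and suppose that $\ell>kL+k$. Let $X\subsetneq I_\ell$ consist of the atoms that are not new. No level strictly between $L$ and $\ell$ has new atoms, so each atom of $X$ is a stretched atom of $I_L$.

Consider a ground rule at level $\ell$ whose positive body holds in $B_\ell\cup X$ and whose negative body is disjoint from $B_\ell\cup I_\ell$. For each derived atom in its positive body, fix a stretch producing it from $I_L$. In each chain, the images of these stretches and the constants of the rule cover at most $kL+k<\ell$ elements. Hence they all lie in the image of one stretch $\tau$ from $\ell-1$ to $\ell$.

Pull the rule back along $\tau$. The chosen stretches factor through $\tau$, so by (4) the positive body of the resulting rule holds in $B_{\ell-1}\cup I_{\ell-1}$. Its negative body is disjoint from that set, again by (4). So one of its head atoms lies in $I_{\ell-1}$, and the corresponding head atom of the original rule lies in $X$.

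Thus $B_\ell\cup X$ is a model of the reduct with respect to $B_\ell\cup I_\ell$, contradicting minimality. This proves (5), and hence $L_i\le(2k)^i$.

**Step 4: new atoms form a bad sequence.** The *shape* of an atom records its predicate, its ruler arguments and their positions, which other arguments share a chain, and how arguments in the same chain compare. The number of shapes is at most some $M$ polynomial in $m$.

The *gap vector* of an atom goes through its chains in order of first occurrence. For each chain, it lists the numbers of unmentioned elements before, between and after the mentioned ones. We pad it with zeros to length $2k$.

Choose a new atom $a_i$ at level $L_i$, for $1\le i\le q$. Suppose that $i<j$, that $a_i$ and $a_j$ have the same shape, and that the gap vector of $a_i$ is at most that of $a_j$. Then $a_j$ arises from $a_i$ by a permutation of the chains followed by a stretch. By Step 1 and (4), $a_j$ is not new, a contradiction.

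Number the shapes, and append $(s,M-s)$ to the gap vector of $a_i$, where $s$ is the number of its shape. The resulting sequence in $\mathbb N^{2k+2}$ is bad, and its $i$-th vector has entries at most $(2k)^i+M$. Theorem 1 gives
$$f(m)=L_q\le(2k)^{\lambda(M)}=:g(m).$$
The function $g$ is primitive recursive and does not depend on $r$.

Finally, fix $m$ with $f(m)>g(m)$. Then (3) fails for every large $r$. So for every large $r$, some instance with at most $m+rf(m)$ constants has at least $r$ answer sets. ∎

**Corollary 2.** *There is a stratified encoding such that every equivalent admissibility-optimal encoding $Q$ has $\#_Q(n)=\Omega(n)$.*

*Proof.* Define $G_0(x)=x+1$ and $G_{j+1}(x)=G_j^{\,x}(x)$, where the exponent denotes iteration. The Ackermann function $f(m)=G_m(m)$ has no primitive recursive bound. To decide $\ell\ge f(m)$ in polynomial time, tabulate $G_0,\dots,G_m$ with arguments and values capped at $m+\ell+1$. Now apply parts 1 and 3 of Theorem 4. ∎

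### 5.2 The Cost of Safety

We need a fact about permutation groups, proved in Appendix A.2. Here $\mathrm{Alt}(Z)$ denotes the even permutations that fix everything outside $Z$.

**Lemma 4.** *Let $G$ be a permutation group on $N$ points, and let $z\ge1$ be an integer. If $G$ contains $\mathrm{Alt}(Z)$ for no set $Z$ with $|Z|>z$, then its index in the symmetric group is at least $(N/(2ez))^{N/2}$.*

Let $P_0$ be the following encoding, whose only output is `goal`.

```
at(X,T)            :- item(X), first(T).
put(X,T) | at(X,U) :- at(X,T), next(T,U).
full :- at(X,T), last(T).
full :- put(X,T), put(Y,T), X != Y.

at(X,T) :- full.       put(X,T) :- full.
goal :- not quiet.     quiet :- not goal.
full :- quiet.         :- not full.
```

**Theorem 5.** *On every instance, $P_0$ has at most two answer sets, and every diminution is admissible and solution-safe. Nevertheless, every equivalent optimal encoding $Q$ has $\#_Q(n)=2^{\Omega(n\log\log n)}$.*

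*Proof.* **The answer sets of $P_0$.** Every answer set contains `full`, all `at` and `put` atoms, and exactly one of `goal` and `quiet`. The candidate with `quiet` is always an answer set. The candidate with `goal` is one exactly when the first four rules have no model without `full` on the given input. Such models restrict to diminutions, so every diminution is admissible. Since $\emptyset$ is always a solution, every diminution is also solution-safe.

Consider a ruler of length $m$ and $j$ further constants marked `item`. A model without `full` must put every item on one of $c_1,\dots,c_{m-1}$, with no two on the same constant. Conversely, any such placement gives a model without `full`. Hence $\{goal\}$ is a solution exactly when $j\ge m$.

**The lower bound.** Let $B$ be this instance with $j=m$, for large $m$, and let $E$ be its set of constants. Let $k$ bound the arities in $Q$ and the number of variables in a rule. Choose $I\in AS(Q,B)$ containing `goal`. Let $Z$ be a largest set of items such that $I$ is invariant under $\mathrm{Alt}(Z)$, and put $z=|Z|$.

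Suppose first that $z\le m/\sqrt{\log m}$. By Lemma 4, permuting the items in $I$ gives at least
$$\left(\frac{\sqrt{\log m}}{2e}\right)^{m/2}=2^{\Omega(m\log\log m)}$$
answer sets.

Suppose instead that $z>m/\sqrt{\log m}$. Then $z\ge k+2$, so $I$ is invariant under all permutations of $Z$, as in Step 1 above. Pick $p\in Z$. Safety gives an answer set $J\in AS(Q,B[E\setminus\{p\}])$ with $J\subseteq I$. Only $m-1$ items remain, so $goal\notin J$.

We claim that $J$ is not invariant under $\mathrm{Alt}(Y)$ for any $Y\subseteq Z\setminus\{p\}$ of size $k+2$. Suppose it is. Then $J$ is invariant under all permutations of $Y$. Put $J_p=J$, and for $y\in Y$ let $J_y$ be the image of $J$ under the transposition $(p\ y)$. For distinct $y,y'\in Y\cup\{p\}$ we have
$$J_y\in AS(Q,B[E\setminus\{y\}]),\qquad J_y\subseteq I,\qquad J_{y'}=(y\ y')J_y.$$

Let $X=\bigcup_y J_y$. An atom of $J_{y'}$ never mentions $y'$. If it also avoids $y$, it is fixed by $(y\ y')$ and so lies in $J_y$. Thus the atoms of $X$ that avoid $y$ are exactly those of $J_y$.

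Every ground rule avoids some $y\in Y$, so $B\cup X$ is a model of $Q$. But $X\subseteq I\setminus\{goal\}$, contradicting the minimality of $I$. This proves the claim.

Apply Lemma 4 to the permutations of $Z\setminus\{p\}$ that leave $J$ invariant. The instance $B[E\setminus\{p\}]$ then has at least
$$\left(\frac{z-1}{2e(k+1)}\right)^{(z-1)/2}=2^{\Omega(m\sqrt{\log m})}$$
answer sets. In both cases, $\#_Q(2m)=2^{\Omega(m\log\log m)}$. ∎

## 6 Conclusion

Every function-free, constant-free encoding has an equivalent one in which auxiliary atoms never prevent a diminution from being admissible or safe. The obstacles that remain, such as a partial coloring that cannot be completed, belong to the problem itself. For admissibility, the worst-case increase in the number of answer sets is $\Theta(n)$. For safety, our bounds leave a gap between $2^{\Omega(n\log\log n)}$ and $2^{O(n\log n)}$. The rewriting adds one or two variables to each copied rule, and we make no claim about its effect on solver running times.

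## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 4, Parts 1 and 2

Suppose the ruler is complete and $z$ is an item. Let $U_z$ be the linear order consisting of the ruler followed by the chain of $z$, with the two parts marked. Write $m$ and $\ell$ for their lengths.

The first stratum uses positive rules to test that the ruler is complete. With $z$ as an extra argument, it then defines membership in $U_z$, the order of $U_z$, and the relations "some element lies between $x$ and $y$", "some element precedes $x$" and "some element follows $x$". These relations are empty if the ruler is incomplete.

The successor, minimum, maximum and two marks of $U_z$ are conjunctions of literals over these predicates and `item`. We substitute these conjunctions directly into rule bodies and introduce no predicates for them. The complements of these five relations are positively definable from the relations themselves, using the transitive closure of successor. By Theorem 2, any polynomial-time query on $U_z$ can therefore be computed by a positive program over them, placed in a second stratum.

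**Part 1.** Compute $\ell\ge f(m)$ on each $U_z$, and derive `goal` if some computation accepts.

**Part 2.** Every primitive recursive function is bounded on arguments $x\ge2$ by one of the functions $G_k$ from Corollary 2. Choose $k\ge1$ with $m+f(m)<G_k(m+1)$ for all $m\ge1$. Put
$$\rho(m,1)=(m+1,\dots,m+1)\in\mathbb N^k,$$
and let $\rho(m,\ell+1)$ be the lexicographic predecessor of $\rho(m,\ell)$ in $\{1,\dots,m+\ell+1\}^k$.

Call $m+\ell$ the current bound. If the last $j$ coordinates equal the current bound $x$, then they all reach $1$ at bound $G_j(x)-1$, with the earlier coordinates unchanged. This is trivial for $j=0$. For $j+1$, the first of these coordinates takes $x$ values, and each of its decrements resets the last $j$ coordinates to the new bound. This gives $G_j^{\,x}(x)-1$, as required. Hence $\rho(m,\ell)$ is defined for all $\ell\le f(m)$.

For $\bar u\in U_z^k$, let $pos(\bar u)$ be its vector of positions in $U_z$. Call $\bar u$ *late* if $\ell\ge f(m)$ or $pos(\bar u)>_{lex}\rho(m,\ell)$. This is a polynomial-time query, so a positive program $R$ computes it. The second stratum uses tags $(z,\bar u)$ and contains rules stating the following.

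- The tag with the lexicographically greatest $\bar u$ is on. If a tag is dead, its lexicographic predecessor with the same $z$ is on.
- Each tag that is on runs its own copy of $R$ on $U_z$.
- The tag $(z,\bar u)$ is dead if its copy derives that $\bar u$ is late.
- If a tag is dead, all atoms of its copy hold.
- If a tag with the lexicographically least $\bar u$ is dead, then `goal` holds.

These rules negate only input and first-stratum predicates, so the encoding is stratified. By descending lexicographic induction, the dead tags in the least model are exactly the late ones. If $\ell<f(m)$, exactly one further tag is on, and its position vector is $\rho(m,\ell)$. The least tuple is late exactly when $\ell\ge f(m)$. So the encoding solves $\mathrm{Chain}_f$.

Since answer sets are unique, safety amounts to showing that the answer set on $B[D]$ is contained in the one on $B$. This holds for the positive first stratum and for `goal`. Every other atom has a tag $(z,\bar u)$ that is on in $B[D]$.

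If the chain of $z$ is the same in both instances, this tag has the same status in both, and its copy is unchanged or saturated. Otherwise the chain grows from length $\ell$ to some $\ell'>\ell$. Then either $\ell'\ge f(m)$, or
$$pos_B(\bar u)\ \ge_{lex}\ pos_{B[D]}(\bar u)\ \ge_{lex}\ \rho(m,\ell)\ >_{lex}\ \rho(m,\ell').$$
In both cases $\bar u$ is late in $B$. Its tag is therefore on, dead and saturated there. ∎

### A.2 Proof of Lemma 4

Join two points if some 3-cycle in $G$ moves both. A family of 3-cycles whose supports form a connected hypergraph generates the alternating group on their union. So every connected component has at most $z$ points. Color the points with $z$ colors so that points in the same component have different colors. The subgroup $H$ of color-preserving elements of $G$ contains no 3-cycle.

Call a set *free* if it contains the support of no nonidentity element of $H$. Let $\Delta$ be a maximal free set. We claim that its complement is also free. Otherwise, take $g\ne1$ in $H$ supported outside $\Delta$, and a point $x$ moved by $g$. By maximality, some $h\ne1$ in $H$ is supported in $\Delta\cup\{x\}$, and it must move $x$. The two supports meet in exactly one point, so the commutator of $g$ and $h$ is a 3-cycle in $H$, a contradiction.

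Thus some free set has size $d\ge N/2$. Let its color classes have sizes $d_1,\dots,d_z$. Its color-preserving permutations form a group that meets $G$ trivially. The index of $G$ is therefore at least
$$\prod_i d_i!\ \ge\ \frac{d!}{z^d}\ \ge\ \left(\frac{d}{ez}\right)^d.$$
This is at least $(N/(2ez))^{N/2}$ when $N\ge2ez$. For smaller $N$, the claim is trivial. ∎
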